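# Overabundant Information in a Changing World

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents choose among Gaussian sources that mix a payoff-relevant state with confounders. Liang and Mu showed that if these unknowns are constant, generic sources lead to efficient learning from every prior. We show that the conclusion is reversed, for generic sources, when the unknowns follow a sufficiently slow random walk. Steady states sit at the vertices of a polytope that does not depend on the drift, and the vertex that is best in the static model is now the worst. For almost every drift covariance, learning is inefficient from every prior. For an open set of drift covariances, the statically best vertex is a stable trap. Our main result is that overabundance makes this worst outcome inevitable. If the sources are dense enough on an ellipsoid, then for any number of confounders, any drift covariance and any prior, average loss approaches the worst level. Adding sources can therefore multiply long-run loss by an arbitrarily large factor. With one confounder, we classify all long-run outcomes.

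## 1 Introduction

When each person consults whichever source is most useful to her, does society end up with the information it needs? Liang and Mu (2017, 2020) give a largely reassuring answer. Society can be trapped on inferior sources, but only if some set of sources reveals the state without revealing all of the confounders. This requires an exact linear dependence. Generic environments are efficient from every prior, and more sources can only speed up learning in them.

That analysis holds the unknowns fixed. But the popularity of a candidate changes, and so do the biases of the polls that measure it. We let all unknowns follow a random walk with small steps, and we study the generic environments in which the static model is efficient.

Consider a state $\omega$, a confounder $b$, and three sources with standard normal noise and means

$$X_1:\ 3\omega-2b,\qquad X_2:\ 2\omega-b,\qquad X_3:\ b/2 .$$

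With constant unknowns, $\{X_2,X_3\}$ is the best pair, and every community finds it. The worst pair is $\{X_1,X_2\}$, which needs four times as many observations for the same accuracy. Now let $\omega$ and $b$ drift slowly and independently, with the steps of $b$ having one ninth of the variance of the steps of $\omega$. Both pairs become stable long-run outcomes, and their ranking flips. A community that settles on $\{X_2,X_3\}$ has a mean squared error fifty percent above that of a community on $\{X_1,X_2\}$.

We prove three general results. Each concerns sufficiently slow drift and allows any number of confounders.

1. **Reversal.** The loss in a steady state belongs to a finite list determined by the sources alone. The static optimum gives the largest number on the list. For almost every drift covariance, a planner does strictly better than society, whatever the prior (Theorem 1).

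2. **Traps with generic sources.** For almost every set of sources, there is an open set of drift covariances under which the static optimum is stable and coexists with a better stable steady state (Theorem 2).

3. **Overabundance selects the worst outcome.** If the sources are dense enough on an ellipsoid, then from every prior society comes to rely on nearly unbiased sources, and its average loss approaches the worst level. Other smooth frontiers give the same result if there is one confounder, or if the confounders drift independently of the state and much more slowly (Theorem 3).

The force behind these results is that knowledge of a persistent confounder is a durable public good. It lets later agents use sources that are biased but precise. No agent sets out to produce this knowledge. It arises only because successive agents consult *different* sources, whose contrast reveals the confounder. When sources are few, agents alternate between very different ones. When every source has close substitutes, the contrast disappears and the stock of knowledge decays.

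## 2 Model

There are $K\ge2$ unknowns $\theta^t=(\omega^t,b^t)$. The first is payoff-relevant, and the other $K-1$ are confounders. The prior on $\theta^0$ is Gaussian with full rank, and

$$\theta^{t+1}=\theta^t+\mathcal N(0,\epsilon^2Q).$$

The *drift covariance* $Q$ is positive definite and normalized by $Q_{11}=1$. The number $\epsilon\in(0,1]$ measures the speed of change. There are $N$ sources. In period $t$, source $j$ reports $c_j'\theta^t+\mathcal N(0,1)$. All shocks are independent.

Agent $t$ sees all earlier reports, consults one source, and predicts $\omega^t$ under quadratic loss. Setting $\epsilon=0$ gives the model of Liang and Mu.

Let $e$ be the first coordinate vector, and define

$$D=\{y\in\mathbb R^K:\ |c_j'y|\le1\text{ for all }j\}.$$

Source $j$ is *active* at $y\in D$ if $|c_j'y|=1$. We maintain the following assumption, which holds for almost every choice of $N\ge K$ sources.

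**Assumption 1 (General Position).** *The sources span $\mathbb R^K$. Any set of sources whose span contains $e$ spans $\mathbb R^K$. Exactly $K$ sources are active at each vertex of $D$.*

## 3 Information Acquisition

Write the covariance of $\theta^t$ given the reports before period $t$ as $\epsilon\Sigma_t$. If agent $t$ consults a source with coefficients $c$, then

$$\Sigma_{t+1}=\Sigma_t+\epsilon\Big(Q-\frac{\Sigma_tcc'\Sigma_t}{1+\epsilon c'\Sigma_tc}\Big).\tag{1}$$

She therefore picks a source that maximizes $(c_j'\Sigma_te)^2/(1+\epsilon c_j'\Sigma_tc_j)$. A *myopic path* is any resulting sequence $(\Sigma_t)$, from any prior and with any tie-breaking.

We call $V_t=e'\Sigma_te$ the *loss*. Agent $t$'s mean squared error is $\epsilon(V_{t+1}-\epsilon)$. So for small $\epsilon$, ratios of losses approximate ratios of mean squared errors.

For a probability vector $\lambda$ over sources, let $M(\lambda)=\sum_j\lambda_jc_jc_j'$. In the time scale $s=\epsilon t$, myopic paths approximate the absolutely continuous solutions of

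$$\dot\Sigma=Q-\Sigma M(\lambda)\Sigma,\qquad \operatorname{supp}\lambda\subset\operatorname*{argmax}_j|c_j'\Sigma e|.\tag{2}$$

**Definition 1.** A *steady state* is a positive definite $\bar\Sigma$ at which (2) holds with $\dot\Sigma=0$ for some $\lambda$. It is *stable* if it has a neighborhood $U$ with the following property: for every $\eta>0$ and all small enough $\epsilon$, every myopic path with $\Sigma_0\in U$ eventually stays within $\eta$ of $\bar\Sigma$. A stable steady state is a *learning trap* if another stable steady state has strictly lower loss.

## 4 Optimal Benchmarks

By linear programming duality,

$$\phi:=\min\Big\{\sum_j|\beta_j|:\ \sum_j\beta_jc_j=e\Big\}=\max_{y\in D}e'y .$$

Assumption 1 and complementary slackness make both solutions unique. The maximizer is a vertex $y^*$, and its active set $\mathcal S^*$ is the support of the minimizer. In the static model the best attainable variance is asymptotic to $\phi^2/t$. Society attains it from every prior by concentrating on $\mathcal S^*$ (Liang and Mu, 2017, Theorem 1 and Corollary 4).

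Now allow drift. When $M(\lambda)$ is invertible, let $\Sigma(\lambda)$ be the positive definite solution of $\Sigma M(\lambda)\Sigma=Q$. Define

$$V^{\rm opt}(Q)=\inf_\lambda\ e'\Sigma(\lambda)e .$$

A planner who cycles through the sources can approach this loss from any prior as $\epsilon\to0$ (Lemma 4).

The number $\phi$ also has a meaning here. It is the limiting loss from using a single unbiased source with mean $\omega/\phi$. A society with loss $\phi$ thus gains nothing from the persistence of the confounders.

## 5 Main Results

### 5.1 Reversal and Traps

Say that a steady state $\Sigma$ is *at* $y$ if $\Sigma e=y$. Its loss is then $e'y$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Every steady state is at a vertex of $D$ and uses exactly the sources active there.*

*(b) For every $Q$ there is a steady state at $y^*$. Its loss $\phi$ strictly exceeds that of any steady state at another vertex. Every myopic path satisfies $\limsup_tV_t\le\phi+O(\epsilon)$, uniformly in the prior.*

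*(c) For almost every $Q$ there is $\gamma>0$ such that, for all small $\epsilon$, every myopic path satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}V_t\ \ge\ V^{\rm opt}(Q)+\gamma .$$

Part (a) has a simple explanation. All $K$ unknowns drift, so $K$ sources must stay in use, and agents must be indifferent among them. The common value of these sources must offset the drift in $\omega$. These conditions determine the loss without reference to the drift of the confounders. At a given vertex, any benefit from more persistent confounders is entirely undone by the reallocation of attention.

The next result shows that every vertex with $e'y>0$ can occur.

**Theorem 2.** *Suppose Assumption 1 holds, and let $y\ne y^*$ be a vertex of $D$ with $e'y>0$. There is a nonempty open set of drift covariances for which there are stable steady states at both $y$ and $y^*$. The one at $y^*$ is a learning trap.*

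Such a vertex exists for almost every set of sources, because $D$ is symmetric, has at least four vertices, and generically has none with $e'y=0$. Traps do not require correlated drift.

**Corollary 1.** *For almost every set of sources, the following holds. If the source with the largest loading $|c_{j1}|$ is not in $\mathcal S^*$, then there is a learning trap at $y^*$ for $Q=\operatorname{diag}(1,\delta,\dots,\delta^{K-1})$ and all small $\delta>0$.*

### 5.2 Overabundance

So far, a community with a fortunate history can avoid the worst outcome. We now show that many sources remove this possibility.

A *technology* is a compact convex set $E=-E$ of feasible coefficient vectors, with nonempty interior and a $C^2$ boundary of positive curvature. The leading case is an ellipsoid, which is a quadratic bound on coefficients. Define $\phi_E>0$ by $e/\phi_E\in\partial E$, so that $e/\phi_E$ is the best feasible unbiased source.

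**Definition 2.** A finite set of sources is *$\Delta$-rich* if it lies in $E$, satisfies Assumption 1, and every point of $\partial E$ is within $\Delta$ of some $\pm c_j$.

As $\Delta\to0$, the worst steady-state loss $\phi$ converges to $\phi_E$.

**Theorem 3.** *Fix a technology $E$ and a drift covariance $Q$ that satisfy one of the following:*

*(i) $E$ is an ellipsoid;*

*(ii) $K=2$;*

*(iii) $Q=\operatorname{diag}(1,\delta R)$, with $\delta$ below a positive threshold that depends only on $E$ and the matrix $R$.*

*For every $\eta>0$ there is $\Delta>0$ with the following property. For every $\Delta$-rich set of sources and all small enough $\epsilon$, every myopic path satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Big(|V_t-\phi_E|+\big\|\Sigma_t^{-1}-ee'/\phi_E\big\|\Big)\le\eta .$$

The limiting precision matrix has rank one. Society's precision about each confounder thus becomes negligible relative to its precision about $\omega$, even if it began with nearly perfect knowledge of all of them. The proof also shows that attention concentrates on sources close to $\pm e/\phi_E$.

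**Corollary 2.** *For every $K\ge2$ and $\Lambda>1$, there exist $Q$ and sets of sources $C\subset C^+$, both satisfying Assumption 1, with the following properties. Under $C$ there is a stable steady state with some loss $v$. Under $C^+$, for all small $\epsilon$, every myopic path has long-run average loss above $\Lambda v$.*

In the larger environment, no one-time release of Gaussian signals can remove this loss, because such a release only changes the prior. This contrasts with the static model, where free information restores efficiency (Liang and Mu, 2017, Proposition 2).

### 5.3 Proof Sketch for Theorem 3

The difficulty is to rule out perpetual movement of attention, which could keep revealing the confounders. Take coordinates in which the ellipsoid is the unit ball, and suppose every unit vector is available. Agents then choose $c=\Sigma e/|\Sigma e|$. With $P=\Sigma^{-1}$, a direct computation gives

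$$\frac{d}{ds}\Big(\log|\Sigma e|+\tfrac12\operatorname{tr}(PQP)\Big)=-\operatorname{tr}(\dot P\,\Sigma\,\dot P).$$

So the function on the left falls whenever beliefs move.

With finitely many sources, beliefs are eventually bounded, and the identity holds up to an error whose average vanishes with $\Delta$. Hence $\dot P=cc'-PQP$ is small for the source chosen in almost all periods. This forces $P$ to be nearly of rank one. Since the variance of $\omega$ is bounded, the one direction that society still learns about must be $\omega$ itself.

## 6 The Case of One Confounder

Let $K=2$. After replacing $b$ by $b-Q_{12}\omega$, we may assume $Q=\operatorname{diag}(1,\delta)$. Define

$$G(\xi)=\max_j|c_{j1}+c_{j2}\xi| .$$

This function is positive, convex and piecewise linear, with no flat piece. Its kinks $\xi$ correspond to the vertices $(1,\xi)/G(\xi)$ of $D$, and its minimizer $\xi^*$ corresponds to $y^*$. Choose the sign of $b$ so that $\xi^*\ge0$. Write $-d_-$ and $-d_+$ for the left and right slopes of $G$ at $\xi$.

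**Theorem 4.** *Suppose $K=2$ and Assumption 1 holds.*

*(a) There is exactly one steady state at $\xi^*$, and it is stable. A kink $\xi\in(0,\xi^*)$ has a steady state if and only if*

$$\delta\le\frac{\xi^2(d_--d_+)^2}{4d_-d_+},$$

*and it has a stable one if the inequality is strict. There are no other steady states.*

*(b) For every $\eta>0$ and all small $\epsilon$, every myopic path eventually stays within $\eta$ of a single steady state.*

A good steady state therefore survives only if its two sources differ enough in their exposure to the confounder.

**Example 1.** In the example of the introduction, $\xi^*=4/3$ and $\phi=3/2$. The kink $\xi=1$ has loss $1$, with $d_-=2$ and $d_+=1$. It has a stable steady state whenever $\delta<1/8$. At $\delta=1/9$, this steady state divides attention equally between $X_1$ and $X_2$, and its covariance matrix has entries $\Sigma_{11}=\Sigma_{12}=1$ and $\Sigma_{22}=5/3$.

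## 7 Related Literature

The model and the notion of a learning trap come from Liang and Mu (2017, 2020), who build on Sethi and Yildiz (2016). The static benchmark goes back to Elfving (1952), and $D$ is the polar of his set. Liang, Mu and Syrgkanis (2022) study optimal attention to constant unknowns. The 2020 version of Liang and Mu also considers autocorrelated states, to show that traps of the static model can persist and lower average payoffs. Our results concern environments with no static traps.

Moscarini, Ottaviani and Smith (1998) show that a changing state makes informational cascades temporary. Here change creates permanent dependence on history. Dasaratha, Golub and Hak (2023) study a changing state in networks, and find that aggregation is better when signal qualities are diverse. In our model the diversity of the sources in use is endogenous. Immorlica, Kash and Lucier (2021) and Davies (2026) study how much to learn about a single drifting state.

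The planner's problem is one of sensor scheduling. Le Ny, Feron and Dahleh (2011) derive a convex lower bound in continuous time and show that rapid switching approaches it. They also give a numerical example in which a greedy rule is suboptimal. We use their averaging argument in the proof of Theorem 1(c). Zhao et al. (2014) show that the optimal average cost does not depend on the prior. Theorem 3 is related in spirit to the loss of excitation in adaptive control (Anderson, 1985). We know of no earlier counterpart to the vertex characterization, the coexistence of stable steady states, or the global result in Theorem 3.

The proofs borrow three standard techniques: sliding motions (Filippov, 1988), approximation by differential inclusions (Benaïm, Hofbauer and Sorin, 2005), and stabilization by separated time scales (Fisher and Fuller, 1958).

## 8 Conclusion

The generic efficiency of decentralized source choice depends on the unknowns being exactly constant. Under slow drift, the static optimum becomes an upper bound on long-run loss. Under the conditions of Theorem 3, a rich supply of sources pushes every community to that bound.

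Two questions remain open for $K\ge3$. We have not shown that paths settle at a steady state for an arbitrary finite set of sources. (Theorems 1 and 3 do not need this.) We also do not know whether Theorem 3 holds for all technologies and all drift covariances together.

## References

Anderson, B. D. O. 1985. "Adaptive Systems, Lack of Persistency of Excitation and Bursting Phenomena." *Automatica*, 21(3).

Benaïm, M., J. Hofbauer, and S. Sorin. 2005. "Stochastic Approximations and Differential Inclusions." *SIAM Journal on Control and Optimization*, 44(1).

Dasaratha, K., B. Golub, and N. Hak. 2023. "Learning from Neighbours about a Changing State." *Review of Economic Studies*, 90(5).

Davies, B. 2026. "Learning about a Changing State." arXiv:2401.03607.

Elfving, G. 1952. "Optimum Allocation in Linear Regression Theory." *Annals of Mathematical Statistics*, 23(2).

Filippov, A. F. 1988. *Differential Equations with Discontinuous Righthand Sides.* Kluwer.

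Fisher, M. E., and A. T. Fuller. 1958. "On the Stabilization of Matrices and the Convergence of Linear Iterative Processes." *Proceedings of the Cambridge Philosophical Society*, 54(4).

Immorlica, N., I. Kash, and B. Lucier. 2021. "Buying Data over Time: Approximately Optimal Strategies for Dynamic Data-Driven Decisions." *Innovations in Theoretical Computer Science*.

Kalman, R. E., and R. S. Bucy. 1961. "New Results in Linear Filtering and Prediction Theory." *Journal of Basic Engineering*, 83(1).

Le Ny, J., E. Feron, and M. Dahleh. 2011. "Scheduling Continuous-Time Kalman Filters." *IEEE Transactions on Automatic Control*, 56(6). arXiv:0810.5148.

Liang, A., and X. Mu. 2017. "Overabundant Information and Learning Traps." Working paper, October 24.

Liang, A., and X. Mu. 2020. "Complementary Information and Learning Traps." *Quarterly Journal of Economics*, 135(1).

Liang, A., X. Mu, and V. Syrgkanis. 2022. "Dynamically Aggregating Diverse Information." *Econometrica*, 90(1).

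Moscarini, G., M. Ottaviani, and L. Smith. 1998. "Social Learning in a Changing World." *Economic Theory*, 11(3).

Sethi, R., and M. Yildiz. 2016. "Communication with Unknown Perspectives." *Econometrica*, 84(6).

Zhao, L., W. Zhang, J. Hu, A. Abate, and C. Tomlin. 2014. "On the Optimal Solutions of the Infinite-Horizon Linear Sensor Scheduling Problem." *IEEE Transactions on Automatic Control*, 59(10). arXiv:1312.0157.

## A Preliminaries

Write $P=\Sigma^{-1}$, and let $\bar c$ bound the norms of the sources. The letter $A$ denotes constants that do not depend on $\epsilon$ or the prior.

For positive semidefinite $M$, the unique positive semidefinite solution of $PQP=M$ is

$$\mathcal P(M)=Q^{-1/2}(Q^{1/2}MQ^{1/2})^{1/2}Q^{-1/2}.$$

It has the same range as $M$. It is continuous and monotone in $M$, because the matrix square root is. For the same reason, $\Sigma(\lambda)$ is monotone in $Q$.

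**Lemma 1.** *Take any sequence of sources and any $t\ge n\ge1$. Let $T=n\epsilon$, and let $r_j$ be $\epsilon$ times the number of uses of source $j$ in periods $t-n,\dots,t-1$. Then for all $x$ and $j$,*

$$x'P_tx\le\frac{x'Q^{-1}x}{T}+\sum_ir_i(c_i'x)^2,\qquad c_j'\Sigma_tc_j\le\frac1{r_j}+T\,c_j'Qc_j .$$

*Proof.* If source $c$ is used in period $u$, then $P_{u+1}=((P_u+\epsilon cc')^{-1}+\epsilon Q)^{-1}$. Hence

$$x'P_{u+1}x=\min_{\tilde x}\ \big\{\tilde x'P_u\tilde x+\epsilon(c'\tilde x)^2+\epsilon^{-1}(x-\tilde x)'Q^{-1}(x-\tilde x)\big\}.$$

Iterating along the points $(i/n)x$, $i=0,\dots,n$, gives the first bound. For the second, estimate $c_j'\theta^t$ by the average of the reports of source $j$ in the window. The mean squared error is at most $\epsilon/r_j+n\epsilon^2c_j'Qc_j$. ∎

**Lemma 2.** *Every myopic path has $\limsup_tV_t\le\phi+A\epsilon$. It eventually stays in a compact set $\mathcal K$ of positive definite matrices that does not depend on $\epsilon$ or the prior.*

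*Proof.* Lemma 1 with $T\in[1,2]$ gives $\|P_t\|\le A$, and so $V_t\ge1/A$, for large $t$. The definition of $\phi$ gives $V_t\le\phi\max_j|c_j'\Sigma_te|$. By myopic choice,

$$V_{t+1}\le V_t+\epsilon\Big(1-\frac{V_t^2}{\phi^2(1+\epsilon\bar c^2\|\Sigma_t\|)}\Big).\tag{3}$$

Since $\|\Sigma_t\|=O(t)$, this implies $V_t=O(\sqrt t)$ along each path.

Given a window, let $J=\{j:r_j\ge1/T\}$. Suppose $J$ does not span $\mathbb R^K$. By Assumption 1 there is $x_J$ orthogonal to its sources with $e'x_J=1$. There are finitely many sets $J$, so Lemma 1 gives $1/V_t\le x_J'P_tx_J\le A_1/T$ for a constant $A_1$.

Now take the shortest window with $T>A_1V_t$. It exists for large $t$, because $V_t=o(t)$. For this window $J$ must span $\mathbb R^K$. The second bound of Lemma 1 then gives $\|\Sigma_t\|\le AT$. Since $T\le A_1V_t+\epsilon$ and $V_t$ is bounded below, $\|\Sigma_t\|\le AV_t$. Substituting this into (3) gives $\limsup_tV_t\le\phi+A\epsilon$, which in turn bounds $\|\Sigma_t\|$. ∎

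Take myopic paths with $\epsilon_n\to0$. For each, take a limit point of the empirical distributions of $\Sigma_t$ and the chosen source $c$. Call any weak limit point of these measures a *limit distribution*, and write $\mathbb E$ for its expectation. Limit distributions exist by Lemma 2. Under $\mathbb E$, a dot denotes the derivative in the direction $\dot\Sigma=Q-\Sigma cc'\Sigma$, or equivalently $\dot P=cc'-PQP$.

**Lemma 3.** *(a) Take segments of myopic paths with $\epsilon_n\to0$, of fixed length in the time scale $s=\epsilon t$, that start in a compact set of positive definite matrices. A subsequence of their linear interpolations converges uniformly to a solution of (2).*

*(b) Under any limit distribution, almost surely $V\le\phi$ and $c$ maximizes $|c_j'\Sigma e|$. Moreover, $\mathbb E\dot f=0$ for every $C^1$ function $f$ of $\Sigma$.*

*Proof.* (a) We have $\Sigma_{t+1}\preceq\Sigma_t+\epsilon Q$ and $P_{t+1}\preceq P_t+\epsilon\bar c^2I$. So the segments stay in a compact set and are uniformly Lipschitz. Along a subsequence they converge uniformly, and the indicators of the chosen sources converge weakly to some $\lambda(s)$. The summed form of (1) passes to the limit. A source that is not a maximizer at $\Sigma(s)$ is not chosen near time $s$ for large $n$, which gives the support condition.

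(b) The first claims follow from Lemma 2 and continuity. For the last, the increments $f(\Sigma_{t+1})-f(\Sigma_t)$ telescope, so they average to zero. They equal $\epsilon\dot f+o(\epsilon)$ uniformly on $\mathcal K$. ∎

**Lemma 4.** *For every $\eta>0$, some periodic schedule gives $\limsup_tV_t\le V^{\rm opt}(Q)+\eta$ from every prior, for all small $\epsilon$.*

*Proof.* Choose a rational $\lambda$ that is within $\eta/2$ of the infimum, and cycle through the sources with these frequencies. By Lemma 1, $\Sigma_t$ eventually stays in a fixed compact set of positive definite matrices. As in Lemma 3(a), late segments approach solutions of $\dot\Sigma=Q-\Sigma M(\lambda)\Sigma$. When $Q$ and $M(\lambda)$ are positive definite, these solutions converge to $\Sigma(\lambda)$, uniformly over compact sets of initial conditions (Kalman and Bucy, 1961). ∎

## B Proof of Theorem 1

**Part (a).** Let $y=\Sigma e$. The equation $\Sigma M(\lambda)\Sigma=Q$ gives

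$$1=y'M(\lambda)y=\max_j(c_j'y)^2 .$$

So $y\in D$, and every source in use is active. Since $M(\lambda)$ is invertible, these sources span $\mathbb R^K$. Hence $y$ is a vertex, and all $K$ of its active sources are used.

**Part (b).** Only existence remains to be shown, given Lemma 2 and the uniqueness of $y^*$. Sign the sources in $\mathcal S^*$ so that $c_j'y^*=1$. Then $e=\sum_j\beta_jc_j$ with every $\beta_j>0$. For $\lambda$ in the simplex on $\mathcal S^*$, write

$$\mathcal P(M(\lambda))\,y^*=\sum_{j\in\mathcal S^*}\psi_j(\lambda)c_j .$$

The map $\psi$ is continuous, and $\psi_j=0$ when $\lambda_j=0$. Also $\sum_j\psi_j=y^{*\prime}\mathcal P(M(\lambda))y^*>0$, because $y^{*\prime}M(\lambda)y^*=1$.

So $\max_j\psi_j/\beta_j$ is positive and is attained in the support of $\lambda$. Apply the Knaster–Kuratowski–Mazurkiewicz lemma to the closed sets on which index $j$ attains this maximum. It yields $\lambda$ with $\psi(\lambda)=\alpha\beta$ for some $\alpha>0$. This $\lambda$ has full support on $\mathcal S^*$, so $P=\mathcal P(M(\lambda))$ is invertible, and $Py^*=\alpha e$. Finally $\alpha^2=y^{*\prime}PQPy^*=1$. Thus $P^{-1}$ is a steady state at $y^*$.

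**Part (c).** Suppose the conclusion fails for $Q$. Then some limit distribution has $\mathbb EV\le V^{\rm opt}$. Let $\lambda$ be its distribution over sources, and let $\bar P=\mathbb EP$. From $\mathbb E\dot P=0$ we get $M(\lambda)=\mathbb E[PQP]\succeq\bar PQ\bar P$. So $\bar P\preceq\Sigma(\lambda)^{-1}$. With $z=\Sigma(\lambda)e$,

$$\mathbb E\big[(\Sigma e-z)'P(\Sigma e-z)\big]=\mathbb EV-2e'z+z'\bar Pz\le\mathbb EV-e'z\le0 .$$

Hence $\Sigma e=z$ almost surely. It follows that $\Sigma(\lambda)$ is a steady state with loss $V^{\rm opt}$. Call $Q$ *exceptional* if such a steady state exists. The exceptional set is semialgebraic, hence measurable, and we show that it is null.

Discard the null set of $Q$ for which $Qe$ is parallel to a vertex. Consider a line $Q_u=Q+u(I-ee')$, along which $Q_ue$ is constant. Let $Q_u$ be exceptional, with steady state $\Sigma$ and $M=M(\lambda)$. For $\tilde u<u$ with $Q_{\tilde u}$ positive definite, let $\tilde\Sigma$ solve $\tilde\Sigma M\tilde\Sigma=Q_{\tilde u}$. Then $X=\Sigma-\tilde\Sigma\succeq0$, and

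$$(u-\tilde u)(I-ee')=XM\Sigma+\tilde\Sigma MX .$$

Taking the quadratic form shows that $\ker X\subset\mathbb Re$.

Suppose $e'Xe=0$. Then $Xe=0$, and applying the identity to $e$ gives $XM\Sigma e=0$. So $M\Sigma e$ is parallel to $e$, and $Q_ue=\Sigma M\Sigma e$ is parallel to the vertex $\Sigma e$. This case was excluded.

Therefore $V^{\rm opt}(Q_{\tilde u})<V^{\rm opt}(Q_u)$. Distinct exceptional points on the line thus have distinct losses, and by part (a) there are finitely many of them. Fubini's theorem completes the proof. ∎

## C Proof of Theorem 2

Fix a vertex $y$ with $e'y>0$, and sign its $K$ active sources so that $c_j'y=1$. On the set $\{P:Py=e\}$, define the *sliding flow*

$$\dot P=M(\lambda)-PQP,\qquad\text{where }\sum_j\lambda_jc_j=PQe.\tag{4}$$

The second equation determines $\lambda$ and makes the flow tangent to this set. Multiplying it by $y'$ gives $\sum_j\lambda_j=1$.

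### C.1 A Criterion for Stability

**Lemma 5.** *Let $\bar P\succ0$ be a rest point of (4) with all $\bar\lambda_j>0$. If all eigenvalues of the Jacobian at $\bar P$ have negative real part, then $\bar\Sigma=\bar P^{-1}$ is a stable steady state.*

*Proof.* Near $\bar\Sigma$, solutions of (2) use only the active sources. Write $z=\Sigma e=\rho y+u$ with $e'u=0$. Since $Qe=\bar\Sigma\sum_j\bar\lambda_jc_j$,

$$\dot z=\bar\Sigma\sum_j(\bar\lambda_j-\lambda_j)c_j+O(\|\Sigma-\bar\Sigma\|).$$

Using $u'\bar Py=0$ and the support condition on $\lambda$,

$$\frac d{ds}\,\tfrac12u'\bar Pu=\sum_j\bar\lambda_jc_j'u-\max_jc_j'u+O(\|\Sigma-\bar\Sigma\|)\,|u| .$$

The first two terms sum to a negative number unless $u$ is parallel to $y$. On $e^\perp$ their sum is therefore at most $-\alpha|u|$, for some $\alpha>0$. So near $\bar\Sigma$, $u$ reaches zero within time $O(|u(0)|)$ and stays there.

Once $u=0$, we have

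$$\dot\rho=\frac{1-\rho^2}{e'y},\qquad \rho\sum_j\lambda_jc_j=P(Qe-\dot\rho y).$$

The solution then follows a smooth differential equation, which reduces to (4) on the invariant set $\rho=1$. Its Jacobian has the eigenvalues of (4) and one more, namely $-2/e'y$. Hence there is $\alpha'>0$ such that all solutions of (2) starting in a small ball satisfy

$$\|\Sigma(s)-\bar\Sigma\|\le A\exp(-\alpha's)\,\|\Sigma(0)-\bar\Sigma\| .$$

Choose $T$ with $A\exp(-\alpha'T)\le1/4$. By Lemma 3(a), a myopic path that starts in the ball at distance $r$ from $\bar\Sigma$ is within $r/2+o(1)$ after time $T$. It is within $Ar+o(1)$ in between. The $o(1)$ terms vanish uniformly as $\epsilon\to0$. Iterating proves stability. ∎

The hypotheses of Lemma 5 survive small changes in $Q$, by the implicit function theorem.

### C.2 Separated Time Scales

Fix a basis $h_1,\dots,h_K$, and let $H_k$ be the span of its first $k$ vectors. Let $Q^\delta$ be the multiple of $\sum_k\delta^{k-1}h_kh_k'$ with $Q^\delta_{11}=1$.

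Call $y$ *reachable* if its signed active sources can be numbered $1,\dots,K$, and points $y^k\in H_k$ can be chosen, so that

$$c_j'y^k=1\ \ (j\le k),\qquad c_j'y^k<1\ \ (j>k),\qquad 0<e'y^1<\dots<e'y^K .$$

Necessarily $y^K=y$. Put $y^0=0$.

**Lemma 6.** *If $y$ is reachable, then the hypotheses of Lemma 5 hold at $y$ under $Q^\delta$, for all small $\delta$.*

*Proof. Step 1: coordinates.* The increment $y^k-y^{k-1}$ lies in $H_k$. It is orthogonal to $c_1,\dots,c_{k-1}$ and has positive inner product with $c_k$. So the first $k$ increments span $H_k$.

Take the increments as a basis of the state space, and write $w$ for the coefficients of $\omega$ in this basis. Then $y$ is the vector of ones, each $w_k>0$, and $c_{jk}=0$ for $k>j$. Moreover,

$$r_{jk}:=1-\sum_{i\le k}c_{ji}>0\quad(k<j),\qquad r_{j,j-1}=c_{jj}.$$

In this basis, the matrix with entries $Q^\delta_{ij}/\delta^{(i+j-2)/2}$ converges to a positive diagonal matrix. By continuity of the triangular factorization, $Q^\delta=W\operatorname{diag}(q)W'$, where $W$ is unit lower triangular, $W\to I$, and $q_{k+1}/q_k\to0$.

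Change basis once more by $W$. This makes $Q^\delta=\operatorname{diag}(q)$ and preserves $c_{jk}=0$ for $k>j$. It changes $y$, $w$ and the $c_j$ by $o(1)$. In the formulas below, $w$ and $c_j$ denote their limits.

*Step 2: the flow.* For $i<j$, write $P_{ij}=q_jx_{ij}/(q_iw_i)$. The constraint on $Py$ determines the diagonal, and gives $P_{ii}=w_i+o(1)$. Here and below, $o(1)$ denotes a polynomial in $x$ of degree at most two whose coefficients vanish with $\delta$. Define

$$\sigma_j=w_j^2+\sum_{k<j}x_{kj}.$$

The $j$th coordinate of the second equation in (4) has right side $q_j(\sigma_j+o(1))$. Back substitution gives $\lambda_j=q_j(\sigma_j/c_{jj}+o(1))$. So for $i<j$,

$$M(\lambda)_{ij}=q_j(c_{ji}\sigma_j+o(1)),\qquad (PQP)_{ij}=q_j(x_{ij}+o(1)).$$

In the second formula, only the term $k=i$ of $\sum_kP_{ik}q_kP_{kj}$ is of order $q_j$. The flow is therefore

$$\dot x_{ij}=q_iw_i\,\big(c_{ji}\sigma_j-x_{ij}+o(1)\big).$$

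The limiting expression in parentheses is affine and splits into one block for each $j$. The linear part of block $j$ is $-B_j$, where $(B_j)_{ik}=\mathbf 1_{i=k}-c_{ji}$ for $i,k<j$. The leading principal minors of $B_j$ are the numbers $r_{jk}>0$. So the affine map has a unique zero, and there $\sigma_j=w_j^2/c_{jj}>0$. By the implicit function theorem, (4) has a nearby rest point for small $\delta$. At this point all $\lambda_j>0$, and $P\to\operatorname{diag}(w)\succ0$.

*Step 3: eigenvalues.* Group the variables $x_{ij}$ by their first index. The Jacobian is $-\Theta B^\delta$, where $\Theta$ is diagonal and equals $q_iw_i$ on group $i$. Up to this reordering, $B^\delta$ converges to the direct sum of the $B_j$.

Because the minors are positive, $B^\delta=\mathsf{LDU}$ with $\mathsf L$ and $\mathsf U$ bounded and block unit triangular. The block diagonal factor $\mathsf D$ converges to a positive diagonal matrix. The Jacobian is similar to

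$$-\mathsf U\Theta\mathsf{LD}=-\Theta^{1/2}\,(\Theta^{-1/2}\mathsf U\Theta^{1/2})\,(\Theta^{1/2}\mathsf L\Theta^{-1/2})\,\mathsf D\,\Theta^{1/2}.$$

Both factors in parentheses converge to $I$, since $q_{k+1}/q_k\to0$. For small $\delta$ the matrix has negative definite symmetric part, so its eigenvalues have negative real part. ∎

### C.3 Completing the Proof

Call a basis *regular* if two conditions hold.

1. For each $k$, no nonzero vector in $H_k$ is orthogonal to $e$ and to $k-1$ linearly independent sources.
2. For $k<K$, no $x\in H_k$ has $|c_j'x|=1$ for $k+1$ linearly independent sources.

Under Assumption 1, almost every basis is regular.

*The vertex $y^*$ is reachable for every regular basis.* Consider only the $K$ constraints $c_j'x\le1$ that bind at $y^*$. Suppose exactly $k-1$ of them bind at $y^{k-1}$. By condition 1, the directions in $H_k$ that keep them binding form a line on which $e'x$ is not constant. Move along this line so as to increase $e'x$. Since $e$ is a positive combination of the $c_j$, some further constraint eventually binds. Call this point $y^k$. By condition 2, only one new constraint binds. Starting from $y^0=0$, this walk produces the required points.

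*The given vertex $y$ is reachable for an open set of bases.* Expand $e=\sum_j\beta_jc_j$ in its signed active sources. Then $v=e'y=\sum_j\beta_j>0$, so we can number them with $\beta_K>0$. For $k<K$ and small $\eta>0$, define $y^k$ by

$$c_j'y^k=1\ \ (j\le k),\qquad c_j'y^k=1-\eta\ \ (k<j<K),\qquad c_K'y^k=1-\frac{(K-k)v}{K\beta_K}.$$

Then $e'y^k=kv/K+O(\eta)$. So $y$ is reachable for the basis $h_k=y^k$. It remains reachable for nearby bases, because $y^k$ solves a nonsingular linear system in $H_k$ and the other conditions are strict.

Choose a regular basis in this open set. Lemmas 5 and 6 give stable steady states at both $y$ and $y^*$, for small $\delta$ and all $Q$ near $Q^\delta$. ∎

**Proof of Corollary 1.** The standard basis is regular for almost every set of sources, so $y^*$ is reachable. Now run the same walk with all the constraints of $D$. Each step ends because $D$ is bounded. The sources active at any point of $D$ are independent by Assumption 1, so each step adds exactly one. The walk therefore ends at a reachable vertex. The first source to become active has the largest loading, and it stays active. Hence this vertex is not $y^*$. Apply Lemmas 5 and 6 to both vertices. ∎

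## D Proof of Theorem 3

Take any sequence of $\Delta$-rich sets with $\Delta\to0$, and a limit distribution for each. Throughout, $o(1)$ refers to this sequence. It suffices to show that the expectation of the summand in the theorem tends to zero. By Lemma 1, $P$ is bounded uniformly along the sequence. Also $1/P_{11}\le V\le\phi$, and $\phi\to\phi_E$. So it is enough to prove

$$P\to ee'/\phi_E\quad\text{in probability}.\tag{5}$$

Let $g(x)=\max_{c\in E}c'x$. Put $z=\Sigma e$, $y=z/g(z)$ and $n=\nabla g(z)$. Thus $n$ is the unique maximizer of $c'z$ over $E$. Sign the chosen source so that $c'z>0$. By richness and strict convexity,

$$c'y=1-o(1),\qquad c=n+o(1),\tag{6}$$

uniformly. Lemma 3(b) with $f=\operatorname{tr}\Sigma$ gives

$$\mathbb E|\Sigma c|^2=\operatorname{tr}Q.\tag{7}$$

This bound controls our error terms even though $\Sigma$ itself becomes large.

### D.1 Cases (i) and (ii)

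We first show that (5) follows from

$$Z:=cc'-PQP\to0\quad\text{in probability}.\tag{8}$$

Given (8), continuity of $\mathcal P$ yields $P-cc'/\sqrt{c'Qc}\to0$. Multiply by the bounded vector $y$, and use (6) and $Py=e/g(z)$. This shows that $c$ is asymptotically a positive multiple of $e$. Since $c$ approaches $\partial E$, we get $c\to e/\phi_E$, and (5) follows.

**Case (i).** Use coordinates in which $E$ is the unit ball, and continue to write $e$ for the coefficients of $\omega$. Then $n=z/|z|$ and $Pn=e/|z|$. Let

$$f=\log|z|+\tfrac12\operatorname{tr}(PQP).$$

From $\dot z=Qe-\Sigma c\,(c'z)$ and $\dot P=Z$,

$$\dot f=n'QPn-(n'\Sigma c)(c'n)+c'QPc-\operatorname{tr}(PQPQP).$$

On the other hand,

$$\operatorname{tr}(Z\Sigma Z)=|c|^2\,c'\Sigma c-2c'QPc+\operatorname{tr}(PQPQP).$$

By (6), $\dot f=-\operatorname{tr}(Z\Sigma Z)+o(1)(1+|\Sigma c|)$. Lemma 3(b) and (7) now give $\mathbb E\operatorname{tr}(Z\Sigma Z)\to0$. The eigenvalues of $\Sigma$ are uniformly bounded away from zero, so (8) holds.

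**Case (ii).** Theorem 4, which is proved independently below, shows that limit distributions are concentrated on steady states. There $PQP=M(\lambda)$. Every source in use satisfies (6), so $M(\lambda)=cc'+o(1)$. This is (8).

### D.2 Case (iii)

A linear change of the confounders makes $R=I$. Take $\delta\le1$. In this subsection, constants depend only on the transformed technology. Let $\Sigma_b$ be the confounder block of $\Sigma$, and put

$$m=Pe,\qquad p=e'm,\qquad m_b=m-pe,\qquad \tau=\operatorname{tr}\Sigma_b^{-1},\qquad a=e'c .$$

Block inversion gives

$$P=\frac{mm'}p+\operatorname{diag}(0,\Sigma_b^{-1}),\qquad m_b'\Sigma m_b=p^2V-p.\tag{9}$$

*Step 1: pointwise bounds.* For small $\Delta$, we have $p\ge1/V\ge p_0:=1/(2\phi_E)$. Lemma 1 with $T$ near $1/(\bar c\sqrt\delta)$ gives $\|P\|\le2\bar c/\sqrt\delta$.

Apply Lemma 3(a) to ever longer late segments. This shows that each point in the support ends a bounded solution of (2), defined for all past times, on which these two bounds hold. Along it,

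$$\dot m=M(\lambda)e-pm-\delta Pm_b .$$

So $\frac d{ds}|m|\le\bar c^2-(p_0-2\bar c\sqrt\delta)|m|$. For small $\delta$ it follows that $|m|\le A$.

By (9), $|m_b|^2\le p^2V\tau\le A\tau$ and $|Pm_b|\le A(|m_b|+\|\Sigma_b^{-1}\|)$. Also $\|\Sigma_b^{-1}\|^2\le\|P\|\tau$. Therefore

$$|Pm_b|^2\le A\tau/\sqrt\delta.\tag{10}$$

*Step 2: three averages.* Let $\|\cdot\|_E$ be the norm with unit ball $E$. Put $\nu=\|m\|_E$, and let $\hat y$ be the gradient of this norm at $m$. Then $g(\hat y)=1$ and $\hat y'm=\nu$. Abbreviate $g=g(z)$. Since $m'z=1$, we have $1/g\le\nu\le A$.

Apply Lemma 3(b) to $\log g$, $\log\det\Sigma_b$ and $\nu^2/2$. This gives, in turn,

$$\mathbb E[c'\Sigma c]=\mathbb E[a/g]+o(1),$$

$$\mathbb E[c'\Sigma c]=\mathbb E[a^2/p]+\delta\,\mathbb E\tau,$$

$$0\le\mathbb E\big[\,|a|\nu-p\nu^2+\delta\nu\,|\hat y-y|\,|Pm_b|\,\big].$$

The first line uses (6) and (7). The second uses the quadratic form in (9), evaluated at $\Sigma c$. The third uses $|c'\hat y|\le1$ and $y'Pm_b=e'm_b/g=0$. Combining the three,

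$$\delta\,\mathbb E\tau\le\mathbb E\Big[|a|\Big(\nu+\frac1g\Big)-\frac{a^2}p-p\nu^2+\delta\nu\,|\hat y-y|\,|Pm_b|\Big]+o(1).\tag{11}$$

*Step 3: conclusion.* Let $\chi=1-1/(\nu g)\in[0,1)$. Maximizing over $|a|$ shows that the first three terms in (11) sum to at most

$$p\nu^2\big((1-\chi/2)^2-1\big)\le-\tfrac34p\nu^2\chi .$$

Also $\chi=(m/\nu)'(\hat y-y)$. The point $\hat y$ maximizes $m'x$ over the polar body $\{x:g(x)\le1\}$, whose boundary has positive curvature. So $\chi\ge\alpha|\hat y-y|^2$ for a constant $\alpha>0$.

The last term in (11) is at most $\frac\alpha2p\nu^2|\hat y-y|^2+\delta^2|Pm_b|^2/(2\alpha p)$. With (10), we obtain

$$\delta\,\mathbb E\tau+\frac\alpha4\,\mathbb E\big[p\nu^2|\hat y-y|^2\big]\le A\delta^{3/2}\,\mathbb E\tau+o(1).$$

Suppose $A\sqrt\delta<1$. Then $\tau$, $m_b$ and $\hat y-y$ all tend to zero in probability. So $m/\nu\to e/\phi_E$. Since $\nabla g(\hat y)=m/\nu$ and $\nabla g(y)=n$, (6) gives $c\to e/\phi_E$.

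Finally, $\mathbb E\dot p=0$ gives $\mathbb Ep^2\le\mathbb Ea^2\to1/\phi_E^2$. As $p\ge1/\phi$, it follows that $p\to1/\phi_E$ in probability. Now (9) gives (5). ∎

**Proof of Corollary 2.** For the ellipsoid $E=\{c:c'B^{-1}c\le1\}$, we have $\phi_Eg(e)=\sqrt{B_{11}(B^{-1})_{11}}$. Choose $B$ so that this exceeds $\Lambda$.

Take a generic $\Delta_0$-rich set $C$, and let $y$ be the vertex at which the walk in the proof of Corollary 1 ends. The signed source with the largest loading satisfies $c'y=1$. As $\Delta_0\to0$, this source converges to $\nabla g(e)$, and $g(y)\to1$. Every limit point of $y$ is thus an outer normal to $E$ at $\nabla g(e)$, and so equals $e/g(e)$.

Fix $\Delta_0$ small enough that $v=e'y<\phi_E/\Lambda$. By Lemmas 5 and 6, there is a stable steady state at $y$ for $Q=\operatorname{diag}(1,\delta,\dots,\delta^{K-1})$ with $\delta$ small. Fix this $Q$. Let $C^+$ be a generic and sufficiently rich enlargement of $C$, and apply Theorem 3(i). ∎

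## E Proof of Theorem 4

Use the coordinates $V$, $\xi=\Sigma_{12}/V$ and $\Gamma=\Sigma_{22}-V\xi^2$. Sign each source in use so that $c_{j1}+c_{j2}\xi=G(\xi)$, and put $d_j=-c_{j2}$. Let bars denote averages under $\lambda$. Then (2) reads

$$\dot V=1-V^2G^2,\qquad \dot\xi=G\,\Gamma\,\bar d-\frac\xi V,\qquad \dot\Gamma=\delta+\xi^2-\Gamma^2\,\overline{d^2}.$$

Each $d_j$ in use equals $d_-$ or $d_+$, so $\overline{d^2}=(d_-+d_+)\bar d-d_-d_+$. Hence

$$\dot\Gamma=F_\xi(\Gamma)+(d_-+d_+)\,\Gamma\,(\xi-\Gamma\bar d),\qquad F_\xi(\Gamma):=\delta-(d_-\Gamma-\xi)(\xi-d_+\Gamma).\tag{12}$$

**Part (a).** A steady state requires $V=1/G$, $\Gamma\bar d=\xi$ and $F_\xi(\Gamma)=0$. At a positive root of $F_\xi$, the two factors in its definition have positive product and nonnegative sum. So $d_+<\xi/\Gamma<d_-$, and the required $\lambda$ exists. Steady states thus correspond exactly to positive roots.

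These inequalities are possible only at $\xi^*$ or at a kink in $(0,\xi^*)$. At $\xi^*$ we have $d_-d_+<0$ and $F_{\xi^*}(0)>0$. So there is one positive root, and $F_{\xi^*}'<0$ there.

At a kink in $(0,\xi^*)$, the quadratic is convex. It has a positive minimizer and minimum value $\delta-\xi^2(d_--d_+)^2/(4d_-d_+)$. When this value is negative, $F_\xi'<0$ at the smaller root.

The sliding flow is $\dot\Gamma=F_\xi(\Gamma)$, so Lemma 5 gives the stability claims.

**Part (b).** Take myopic paths with $\epsilon_n\to0$, and let $\mathcal L_n$ be their sets of limit points. By Lemma 2, we may assume that $\mathcal L_n$ converges to a compact set $\mathcal L$ in the Hausdorff metric. It suffices to show that $\mathcal L$ is a single steady state.

Let $f$ be one of the coordinates or its negative. Call a level $\ell$ a *barrier* if, for some $\eta>0$, every solution lying in $\mathcal L$ has $\dot f\ge\eta$ at almost all times with $|f-\ell|<\eta$.

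*No barrier lies in $[\min_{\mathcal L}f,\max_{\mathcal L}f]$.* A solution in $\mathcal L$ that starts with $f\ge\ell-\eta/2$ has $f\ge\ell+\eta$ from time 2 onward. Apply Lemma 3(a) for large $n$. If the $n$th path has $f\ge\ell-\eta/2$ at a sufficiently late date, then it has $f\ge\ell+\eta/2$ between 2 and 5 units of time later. By induction, this persists forever. So $\mathcal L_n$ lies in $\{f\le\ell-\eta/2\}$ or in $\{f\ge\ell+\eta/2\}$, and the same is true of $\mathcal L$.

Let $\xi_0$ and $\xi_1$ be the least and greatest values of $\xi$ on $\mathcal L$. Every level of $\xi$ outside $[0,\xi^*]$ is a barrier, so $0\le\xi_0\le\xi_1\le\xi^*$. The same reasoning for $V$ gives

$$1/G(\xi_0)\le V\le1/G(\xi_1)\quad\text{on }\mathcal L.\tag{13}$$

Suppose $\xi_0<\xi_1$. Let $d_-\ge d_+>0$ refer to the point $\xi_0$. We claim that $\hat\Gamma=\xi_0/d_+$ is a barrier for $\Gamma$. Recall that $\dot\xi=0$ almost everywhere on each level set of $\xi$. There are three cases.

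- If $\xi_0<\xi<\xi^*$, then $0<d_j\le d_+$ for all sources in use. So $\dot\Gamma\ge\delta+\xi_0^2-\Gamma^2d_+^2$, which equals $\delta$ at $\hat\Gamma$.
- If $\xi=\xi_0$ and $\dot\xi=0$, then $\Gamma\bar d\le\xi_0$ by (13). So (12) gives $\dot\Gamma\ge F_{\xi_0}(\Gamma)$, which also equals $\delta$ at $\hat\Gamma$.
- If $\xi=\xi^*$ and $\dot\xi=0$, then $\Gamma d_+\ge\Gamma\bar d\ge\xi^*$ by (13). This is impossible for $\Gamma$ near $\hat\Gamma$.

The claim follows. Hence $\Gamma-\hat\Gamma$ has one strict sign on all of $\mathcal L$. If it is positive, (13) makes $\dot\xi$ positive and bounded away from zero near $\xi_0$. If it is negative, (13) makes $\dot\xi$ negative and bounded away from zero near $\xi_1$. In either case $\xi_0$ or $\xi_1$ is a barrier, a contradiction.

So $\xi$ is constant on $\mathcal L$, and $V=1/G(\xi)$. Solutions in $\mathcal L$ then satisfy $\Gamma\bar d=\xi$ and $\dot\Gamma=F_\xi(\Gamma)$. Every level of $\Gamma$ that is not a root of $F_\xi$ is a barrier. The interval between the least and greatest values of $\Gamma$ on $\mathcal L$ therefore consists of roots, and so it is a single root. Thus $\mathcal L$ is a single steady state. ∎
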